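\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exmpl}{Example}[section]
\newcommand{\CC}{\mathcal{C}}

\title{The Bennett-Orlicz norm of a sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bennett-Orlicz norm of Wellner (2017) was designed to express the conclusion of Bennett's
inequality. We ask whether it can also serve as the hypothesis, and show that it can. Independent
centered summands of finite Bennett-Orlicz norm, bounded or not, satisfy Bennett's inequality with no
loss in the Poisson parameter. The squared norm of their sum, at the same Poisson parameter, is at
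most $2\sqrt e$ times the sum of their squared norms and variances, and $2\sqrt e$ is best possible.
For bounded summands we obtain the best constant, $8/3$, from a self-normalized form of Bennett's
inequality. Stability under sums characterizes Bennett's function $h_2$: for a weaker function
$\psi$, adding $n$ variables costs a factor of exact order $\max_{1\le t\le n}h_2(t)/\psi(t)$. This is
$\log n$ for the Bernstein-Orlicz norm and $\sqrt{\log n}$ for a function of Talagrand (1994).
\end{abstract}

\tableofcontents

\section{Orlicz norms and sums of independent variables}
\label{sec:intro}

Given a convex increasing function $\Psi$ on $[0,\infty)$ with $\Psi(0)=0$, write
$\|X\|_\Psi=\inf\{c>0: E\Psi(|X|/c)\le 1\}$. Several exponential inequalities have been recast as
bounds on such norms by taking
\begin{equation}
\Psi(x;L)=\exp\Big\{\frac{2}{L^2}\,\psi(Lx)\Big\}-1,\qquad L>0.
\label{scale}
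\end{equation}
The two main choices of $\psi$ are
\[
h_1(x)=1+x-\sqrt{1+2x},\qquad h_2(x)=(1+x)\log(1+x)-x .
\]
The first gives the Bernstein-Orlicz norm of \citet{vdGL}. The second gives the function
$\Psi_2(\cdot;L)$ and the Bennett-Orlicz norm of \citet{Wellner}. As $L\searrow0$ both tend to the
sub-Gaussian norm, defined by $\Psi_2(x)=e^{x^2}-1$.

It is often easier to work with the parameters of the inequality of \citet{Bennett}. Put
\[
v=\frac{\tau^2}{2},\qquad b=\frac{L\tau}{2},\qquad
H_{v,b}(x)=\frac{v}{b^2}\,h_2\Big(\frac{bx}{v}\Big).
\]
Then
\begin{equation}
\|X\|_{\Psi_2(\cdot;L)}\le\tau \qquad\mbox{if and only if}\qquad E\exp H_{v,b}(|X|)\le 2 .
\label{dictionary}
\end{equation}
We call $b$ the {\sl Poisson parameter}. In this notation, Lemmas 3.1 and 3.2 of \citet{Wellner} read
as follows.

\begin{lem}
\label{lem:known}
If $E\exp H_{v,b}(|X|)\le2$, then
\begin{equation}
P(|X|>z)\le 2\exp\{-H_{v,b}(z)\}\qquad\mbox{for all } z>0 .
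\label{tail}
\end{equation}
Conversely, \eqref{tail} implies $E\exp H_{3v,3b}(|X|)\le 2$.
\end{lem}

The two parameters are not equally sensitive. Since $H_{v,b}(z)\sim(z/b)\log z$ as $z\to\infty$, a
change in $v$ leaves the leading term of the exponent alone, whereas tripling $b$ divides it by three.
We will therefore try to keep $b$ unchanged.

Lemma~\ref{lem:known} and Bennett's inequality control the norm of a sum of {\sl bounded} independent
variables. The sub-Gaussian norm does more, because the norm of a sum is controlled by the norms of
its terms. For independent centered variables, the sharp comparisons of \citet{LZ} give
\[
\Big\|\sum_i X_i\Big\|_{\Psi_2}^2\le \frac{8\log 2}{3}\sum_i\|X_i\|_{\Psi_2}^2 .
\]
This suggests a question which does not seem to have been raised. {\sl Does the Bennett-Orlicz norm
reproduce itself under independent sums, and which other functions $\psi$ in \eqref{scale} have this
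property?}

To describe the answer, let $X_1,\dots,X_n$ be independent real random variables with sum $S_n$, and
suppose that
\begin{equation}
EX_i=0,\qquad EX_i^2=\sigma_i^2,\qquad \|X_i\|_{\Psi_2(\cdot;L_i)}\le\tau_i,\qquad
b=\tfrac12\max_i L_i\tau_i ,
\label{setting}
\end{equation}
where $L_i,\tau_i>0$. Our main result is that
\[
\|S_n\|_{\Psi_2(\cdot;\,2b/\tau)}\le\tau
\qquad\mbox{for}\qquad \tau^2=2\sqrt e\,\sum_{i=1}^n(\tau_i^2+\sigma_i^2),
\]
and that neither $b$ nor $2\sqrt e$ can be reduced.

Section~\ref{sec:bennett} proves Bennett's inequality under \eqref{setting}. Section~\ref{sec:sum}
contains the main result and the examples which show that the constants are sharp.
Section~\ref{sec:bounded} finds the best constant for bounded summands. Section~\ref{sec:other}
shows that no function essentially weaker than $h_2$ is stable under sums, and determines the loss.
Section~\ref{sec:compare} compares these results with earlier work.

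Throughout, $\phi(t)=e^t-1-t$. Since $\phi(t)/t^2$ increases on the real line,
\begin{equation}
\phi(-t)\le t^2/2\le\phi(t),\qquad \phi(\theta t)\le\theta^2\phi(t)
\qquad (t\ge0,\ 0\le\theta\le1).
\label{phifacts}
\end{equation}
Since $h_2(x)/x$ increases and $h_2(x)/x^2$ decreases, $H_{v,b}$ decreases in each of $v$ and $b$.
Thus \eqref{setting} implies $E\exp H_{v_i,b}(|X_i|)\le2$ with $v_i=\tau_i^2/2$. Dividing a variable by
$b$ changes $(v,b)$ to $(v/b^2,1)$, so in the proofs we take $b=1$ and write
\[
H_v(x)=H_{v,1}(x)=(v+x)\log(1+x/v)-x=\int_0^x\log(1+s/v)\,ds .
\]
This function is conjugate to $v\phi$, so
\begin{equation}
\lambda x\le v\phi(\lambda)+H_v(x)\qquad(\lambda,x\ge0).
\label{young}
\end{equation}

\section{Bennett's inequality under a Bennett-Orlicz condition}
\label{sec:bennett}

If $Ee^{H_v(|X|)}\le 2$, then \eqref{young} gives $Ee^{\lambda|X|}\le 2e^{v\phi(\lambda)}$. The factor
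$2$ is harmless when $v\phi(\lambda)\ge1$, but must be removed for smaller $\lambda$ before $n$ such
bounds are multiplied. We first treat the value of $\lambda$ which separates the two cases.

\begin{lem}
\label{lem:young}
Let $\lambda_1>0$ satisfy $v\phi(\lambda_1)=1$. Then
\[
\phi(\lambda_1x)\le e\,\big(e^{H_v(x)}-1\big)\qquad\mbox{for all } x\ge0 .
\]
\end{lem}

\begin{proof}
Put $t=\lambda_1x$. By \eqref{young} with $\lambda=\theta\lambda_1$ and \eqref{phifacts}, we have
$H_v(x)\ge\theta t-\theta^2$ for $0\le\theta\le1$. If $t\ge2$, the choice $\theta=1$ gives
$e(e^{H_v(x)}-1)\ge e^t-e\ge\phi(t)$.

If $t\le2$, the choice $\theta=t/2$ gives $H_v(x)\ge t^2/4$, and it suffices to show that
$\phi(t)\le e(e^{t^2/4}-1)$. Both sides vanish at $0$, so we compare derivatives. Using
$\sinh y\le ye^{y^2/6}$ and $\frac5{24}(t-\frac65)^2\ge0$, we get
\[
e^t-1=2e^{t/2}\sinh(t/2)\le t\,e^{t/2+t^2/24}\le t\,e^{3/10+t^2/4}\le \frac e2\,t\,e^{t^2/4}.
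\]
The last step holds because $\log2<7/10$.
\end{proof}

\begin{prop}
\label{prop:mgf}
Suppose that $E\exp H_{v,b}(|X|)\le2$, and let $w=\max\{EX^2,\,ev\}$. Then
\[
1+E\phi(\lambda|X|)\le\exp\Big\{\frac{w}{b^2}\,\phi(b\lambda)\Big\}\qquad\mbox{for all }\lambda\ge0 .
\]
\end{prop}

\begin{proof}
Take $b=1$, and let $\lambda_1$ be as in Lemma~\ref{lem:young}. For $\lambda\ge\lambda_1$,
\[
1+E\phi(\lambda|X|)\le Ee^{\lambda|X|}\le2e^{v\phi(\lambda)}\le e^{ev\phi(\lambda)} .
\]
For $0<\lambda\le\lambda_1$ it is enough to show that $D(\lambda)\le0$, where
\[
D(\lambda)=E\phi(\lambda|X|)-w\phi(\lambda)=\sum_{k\ge2}(m_k-w)\frac{\lambda^k}{k!},
\qquad m_k=E|X|^k .
\]
This is clear if $m_k\le w$ for all $k\ge2$. Otherwise let $j$ be the first index $k\ge 2$ with $m_k>w$. Then
$j\ge3$, and since the sequence $m_k$ is convex, $m_k>w$ for all $k\ge j$. Every term of the series for
$\lambda^{-j}D(\lambda)$ is therefore nondecreasing in $\lambda$. Lemma~\ref{lem:young} gives
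$D(\lambda_1)\le e-w/v\le0$, and the claim follows.
\end{proof}

\begin{thm}
\label{thm:bennett}
Assume \eqref{setting}, and let $w=\sum_{i=1}^n\max\{\sigma_i^2,\,e\tau_i^2/2\}$. Then
\[
P(S_n\ge z)\le\exp\Big\{-\frac{w}{b^2}\,h_2\Big(\frac{bz}{w}\Big)\Big\}\qquad\mbox{for all } z>0 .
\]
\end{thm}

\begin{proof}
Take $b=1$. For $\lambda\ge0$ we have
$Ee^{\lambda X_i}=1+E\phi(\lambda X_i)\le1+E\phi(\lambda|X_i|)$. Proposition~\ref{prop:mgf} then gives
$Ee^{\lambda S_n}\le e^{w\phi(\lambda)}$. Apply Markov's inequality with $\lambda=\log(1+z/w)$.
\end{proof}

\begin{rem}
Suppose that the $X_i$ are martingale differences which satisfy the moment and norm conditions in
\eqref{setting} conditionally, with predictable $\sigma_i,\tau_i,L_i$ and $L_i\tau_i\le2b$. Let
$w_k=\sum_{i\le k}\max\{\sigma_i^2,e\tau_i^2/2\}$. By Proposition~\ref{prop:mgf},
$\exp\{\lambda S_k-b^{-2}w_k\phi(b\lambda)\}$ is a supermartingale for $\lambda\ge0$. As in \citet{Freedman}, it follows that
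$P(S_k\ge z\mbox{ and }w_k\le w\mbox{ for some }k)\le\exp\{-H_{w,b}(z)\}$.
\end{rem}

\section{The Bennett-Orlicz norm of a sum}
\label{sec:sum}

Passing from Theorem~\ref{thm:bennett} to a norm by Lemma~\ref{lem:known} would triple $b$. Instead we
write $e^{H_u}$ as a mixture of exponentials, in the way that $e^{x^2/2}$ is a Gaussian mixture of
exponentials. The existence of the mixture is the duality between the Poisson and Landau
distributions; see \citet{Letac}. What we need in addition is part (ii) of the next proposition, a
comparison which is uniform in $u$.

Lemma~\ref{lem:landau} in Appendix 1 provides a positive random variable $Y$ with density $f$ such that
\begin{equation}
EY^x=(x/e)^x\quad(x>0),\qquad\mbox{and}\qquad \rho(y)=\sqrt y\,e^yf(y)\ \mbox{ is nonincreasing.}
\label{Y}
\end{equation}
For $\beta\ge0$ set
\[
J(\beta)=Ee^{\beta Y}-1=\sum_{k\ge1}\frac{(k\beta/e)^k}{k!}\in[0,\infty].
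\]
On $[0,1)$ this function is finite, convex and strictly increasing, and by Lemma~\ref{lem:lambert},
\begin{equation}
J(\sqrt e/2)=1,\qquad J(1/\sqrt e)<0.45,\qquad J(1/2)<1/3 .
\label{Jvalues}
\end{equation}

\begin{prop}
\label{prop:mixture}
For each $u>0$ there is a random variable $Z$ with the following properties.\\
(i) \ $EZ^2=1/u$, and $e^{H_u(x)}-1=E\phi(xZ)$ for all $x\ge0$.\\
(ii) $E[g(u\phi(Z));\,Z>0]\le Eg(Y)$ for every measurable $g\ge0$.
\end{prop}

\begin{proof}
By \eqref{Y}, $(ey/u)^uf(y)$ is a probability density. Let $Y_u$ have this density, and put
$Z=\log(Y_u/u)$. For $x>-u$,
\[
Ee^{xZ}=(e/u)^u\,u^{-x}\Big(\frac{u+x}{e}\Big)^{u+x}=e^{H_u(x)} .
\]
Differentiating at $0$ gives $EZ=0$ and $EZ^2=1/u$, and (i) follows.

On $\{Z>0\}$ we have $Y_u>u$ and $u\phi(Z)=s(Y_u)$, where $s(y)=y-u-u\log(y/u)$ is an increasing
bijection from $(u,\infty)$ to $(0,\infty)$. Note that $(ey/u)^u=e^{y-s(y)}$ and $s'(y)=(y-u)/y$. Hence
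the law of $u\phi(Z)$, restricted to $\{Z>0\}$, has at the point $s=s(y)$ the density
\[
e^{y-s}f(y)\,\frac{y}{y-u}=e^{-s}\,\frac{\sqrt y}{y-u}\,\rho(y).
\]
The inequality $\log(y/u)\ge1-u/y$ gives $s\le(y-u)^2/y\le y$. By \eqref{Y}, the density is therefore at
most $e^{-s}s^{-1/2}\rho(s)=f(s)$, which proves (ii).
\end{proof}

Bounding the two tails of $S_n$ separately would lose a factor $2$. The next lemma avoids this by
showing that the Poisson term has to be paid only once.

\begin{lem}
\label{lem:twosided}
Assume \eqref{setting} with $b=1$. Let $w$ be as in Theorem~\ref{thm:bennett}, and let
$\sigma^2=\sum_i\sigma_i^2$. Then for $z>0$,
\[
E\phi(z|S_n|)\le\big(e^{w\phi(z)}-1\big)+\big(e^{\sigma^2z^2/2}-1\big).
\]
\end{lem}

\begin{proof}
Put
\[
c_i=E\cosh(zX_i),\qquad d_i=E\{\sinh(zX_i)-zX_i\},\qquad D_i=E\{\sinh(z|X_i|)-z|X_i|\}.
\]
Then $Ee^{\pm zX_i}=c_i\pm d_i$ and $|d_i|\le D_i$. Since $\phi(|t|)\le\phi(t)+\phi(-t)=e^t+e^{-t}-2$,
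\[
2+E\phi(z|S_n|)\le\prod_i(c_i+d_i)+\prod_i(c_i-d_i)
=2\sum_{|I|\ \mathrm{even}}\ \prod_{i\in I}d_i\prod_{i\notin I}c_i .
\]
The last expression does not decrease when each $d_i$ is replaced by $D_i$. It is thus at most
$\prod_i(c_i+D_i)+\prod_i(c_i-D_i)$, and $c_i\pm D_i=1+E\phi(\pm z|X_i|)$. The first product is at most
$e^{w\phi(z)}$ by Proposition~\ref{prop:mgf}. The second is at most $e^{\sigma^2z^2/2}$ by
\eqref{phifacts}.
\end{proof}

\begin{thm}
\label{thm:main}
Assume \eqref{setting}, and let
\[
\tau^2=2\sqrt e\,\sum_{i=1}^n(\tau_i^2+\sigma_i^2),\qquad L=\frac{2b}{\tau}=\frac{\max_iL_i\tau_i}{\tau}.
\]
Then $\|S_n\|_{\Psi_2(\cdot;L)}\le\tau$.
\end{thm}

\begin{proof}
Take $b=1$, and keep the notation of Lemma~\ref{lem:twosided}. Put $V=\sum_i\tau_i^2/2$ and
$u=\tau^2/2=2\sqrt e\,V+\sqrt e\,\sigma^2$. By \eqref{dictionary} we must show that
$Ee^{H_u(|S_n|)}-1\le1$.

For $z\le0$, \eqref{phifacts} gives $E\phi(z|S_n|)\le\sigma^2z^2/2$. For $z>0$,
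Lemma~\ref{lem:twosided} and the inequality $z^2/2\le\phi(z)$ give
\[
E\phi(z|S_n|)\le\big(e^{w\phi(z)}-1\big)+\phi\big(\sigma^2\phi(z)\big)+\sigma^2z^2/2 .
\]
Integrate these bounds against the law of the variable $Z$ of Proposition~\ref{prop:mixture}. Since
$EY=1/e$, we have $E\phi(\beta Y)=J(\beta)-\beta/e$, and so
\begin{equation}
Ee^{H_u(|S_n|)}-1\le J\Big(\frac wu\Big)+J\Big(\frac{\sigma^2}{u}\Big)
+\Big(\frac12-\frac1e\Big)\frac{\sigma^2}{u}.
\label{mainbound}
\end{equation}
Let $\theta=\sqrt e\,\sigma^2/u\in[0,1]$. As $w\le eV+\sigma^2$, the right side of \eqref{mainbound} is
at most
\[
Q(\theta)=J\Big((1-\theta)\frac{\sqrt e}{2}+\frac{\theta}{\sqrt e}\Big)+J\Big(\frac{\theta}{\sqrt e}\Big)
+\Big(\frac12-\frac1e\Big)\frac{\theta}{\sqrt e}.
\]
The function $Q$ is convex. By \eqref{Jvalues}, $Q(0)=1$ and $Q(1)<0.9+0.09$. Hence $Q\le1$ on $[0,1]$.
\end{proof}

\begin{rem}
The variances are needed only when some $L_i$ is large: if $L_i\le1$, then $\sigma_i^2\le2\tau_i^2$.
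To see this, scale so that $L_i\tau_i=2$. Then $v=\tau_i^2/2\ge2$, so $\lambda_1<1$ in
Lemma~\ref{lem:young}, and
$\lambda_1^2\sigma_i^2/2\le e=ev\phi(\lambda_1)\le e(e-2)v\lambda_1^2$.
\end{rem}

The same argument shows that the norm and the variance together are equivalent to a Poisson bound on
the moment generating function, with the same $b$ on both sides.

\begin{cor}
\label{cor:equiv}
Let $EX=0$ and $b>0$. Let $v_b$ be the infimum of the $v>0$ with $E\exp H_{v,b}(|X|)\le2$, and let $w_b$
be the infimum of the $w>0$ with $\log Ee^{\lambda X}\le wb^{-2}\phi(b|\lambda|)$ for all real $\lambda$.
Then
\[
\max\{EX^2,\,v_b/2\}\le w_b\le\max\{EX^2,\,e\,v_b\}.
\]
\end{cor}

\begin{proof}
The upper bound is Proposition~\ref{prop:mgf}. For the lower bound, take $b=1$ and $w>w_b$. Letting
$\lambda\to0$ shows that $EX^2\le w$. Also $E\phi(z|X|)\le2(e^{w\phi(z)}-1)$ for $z>0$, and
$E\phi(z|X|)\le wz^2/2$ for $z\le0$. Proposition~\ref{prop:mixture} with $u=2w$ gives
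$Ee^{H_u(|X|)}-1\le2J(1/2)+1/4<1$.
\end{proof}

We now show that the constants are sharp. The extremal summands have rare jumps just larger than $b$,
so the worst case lies at the end $L_i\to\infty$ of the scale, opposite to the sub-Gaussian norm.

\begin{prop}
\label{prop:sharp}
Let $K$ and $C$ be positive constants.\\
(i) \ If Theorem~\ref{thm:main} holds with $\tau^2=\sum_i(K\tau_i^2+C\sigma_i^2)$, then $K\ge2\sqrt e$
and $C\ge8/3$.\\
(ii) If Theorem~\ref{thm:bennett} holds with $w=\sum_i(K\tau_i^2/2+C\sigma_i^2)$, even with a constant
factor in front of the exponential, then $K\ge e$.\\
(iii) Whatever $K$ and $C$ are, both statements fail if $b$ is replaced in the conclusion by $\alpha b$
with $0<\alpha<1$.
\end{prop}

\begin{proof}
Fix $n\ge1$, $x>1$ and $0<c<1$, and let $v\searrow0$. For fixed $z>0$ we have
\begin{equation}
e^{H_v(z)}\sim\Big(\frac{z}{ev}\Big)^{z}.
\label{smallv}
\end{equation}
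Let the $X_i$ be independent, equal to $x$ with probability $p=ce^{-H_v(x)}$ and to
$-\delta=-xp/(1-p)$ otherwise. They are centered, and because $x>1$, all of $p$, $\delta$ and
$\sigma_i^2$ are $o(v)$. Since $H_v(\delta)\le\delta^2/(2v)\to0$, we have
$Ee^{H_v(|X_i|)}\to1+c<2$. So for small $v$, \eqref{setting} holds with $\tau_i^2=2v$ and $b=1$.

Let $u$ denote $\tau^2/2$ in (i) and $w$ in (ii). In both cases $u\sim Knv$. The sum $S_n$ takes the
values $s_k=kx-(n-k)\delta$ for $0\le k\le n$. On bounded intervals $H_u'=O(\log(1/v))$, so
$H_u(|s_k|)-H_u(kx)\to0$. By \eqref{smallv}, with $0^0=1$,
\begin{equation}
P(S_n=s_k)\,e^{H_u(|s_k|)}\ \longrightarrow\ \binom nk c^k\Big(\frac{k}{Kn}\Big)^{kx}.
\label{limit}
\end{equation}
Now let $c\nearrow1$ and $x\searrow1$, and then $n\to\infty$. The right side of \eqref{limit} tends to
$a_k=k^k/(k!\,K^k)$.

In case (i), the left side of \eqref{limit} has sum over $k$ at most $2$. By Fatou's lemma
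$1+J(e/K)=\sum_{k\ge0}a_k\le2$, and \eqref{Jvalues} gives $K\ge2\sqrt e$. In case (ii), the $a_k$ must
be bounded, and Stirling's formula gives $K\ge e$. For (iii), take $n=1$. Then
$H_{u,\alpha}(x)\sim(x/\alpha)\log(1/v)$ while $\log p\sim-x\log(1/v)$, so
$p\exp H_{u,\alpha}(x)\to\infty$.

It remains to bound $C$ in (i). Let the $X_i$ be random signs, and fix $v>0$. Since
$H_{v,b}(1)\le b^{-1}\log(1+b/v)$, \eqref{setting} holds with $\tau_i^2=2v$ for some large $b$. Then
$\tau^2=n(2Kv+C)$, and $L\to0$ as $n\to\infty$. The central limit theorem and Fatou's lemma give
$E\exp\{G^2/(2Kv+C)\}\le2$ for a standard normal $G$, that is, $2Kv+C\ge8/3$. As $v$ was arbitrary,
$C\ge8/3$.
\end{proof}

\begin{rem}
\label{rem:tail}
In Theorem~\ref{thm:bennett} the norm condition cannot be replaced by the tail bound \eqref{tail}, even
at the price of a constant factor in $w$. Fix $m\ge1$ and $\epsilon>0$. Let $X_i$ put mass
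$p_j=e^{-H_v(x_j)}$ at $x_j=1+j\epsilon$ for $1\le j\le m$, and the remaining mass at the point
$-\delta$ which makes it centered. As $v\searrow0$, $p_{j+1}/p_j\to0$, and $\delta$ and $\sigma_i^2$ are
$o(v)$. So \eqref{tail} holds with $b=1$ for small $v$. Among the $m^k$ sequences
$(x_{j_1},\dots,x_{j_k})$, at least $m^{k-1}/k$ have the same sum. Apply the computation
\eqref{limit} to the corresponding value of $S_n$, and let $\epsilon\searrow0$ and then $n\to\infty$.
The resulting lower bound is $m^{k-1}a_k/k$, which is unbounded in $k$ as soon as $em>K$.
\end{rem}

\section{Bounded summands and the constant $8/3$}
\label{sec:bounded}

Suppose that $|X_i|\le b$ and $ES_n^2=\sigma^2$. Bennett's inequality and Lemma~\ref{lem:known} give
$\|S_n\|_{\Psi_2(\cdot;L)}\le\sqrt6\,\sigma$ with $L=\sqrt6\,b/\sigma$. \citet[Corollary 3.1]{Wellner}
points out that in the Gaussian limit the true constant is $\sqrt{8/3}$. Here we show that the Gaussian
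constant is valid for all bounded sums, and with a value of $L$ half as large. The proof works for
martingales in a separable real Hilbert space, whose norm we also denote by $|\cdot|$.

\begin{lem}
\label{lem:step}
Let $u>0$, and let $x$ and $d$ be vectors with $|d|\le1$. Put $r=|x|$, $\lambda=\log(1+r/u)$ and
$c=\phi(\lambda)+1/(2u)$. Then
\[
e^{H_u(|x+d|)}\le e^{H_u(r)}\Big\{1+\frac{\lambda}{r}\langle x,d\rangle+c|d|^2\Big\},
\]
where the middle term is $0$ if $r=0$.
\end{lem}

\begin{proof}
Let $F=e^{H_u}$ and $t=|x+d|-r$, so that $t\ge-r$ and $|t|\le|d|$. We first show that
\begin{equation}
F(r+t)/F(r)\le1+\lambda t+ct^2 .
\label{onedim}
\end{equation}
For $0\le s\le r$,
\[
F''(s)=F(s)\Big\{\log^2(1+s/u)+\frac1{u+s}\Big\}\le F(r)\Big\{\lambda^2+\frac1u\Big\}\le2cF(r).
\]
This proves \eqref{onedim} when $t\le0$. When $0\le t\le1$, concavity of the logarithm gives
$H_u(r+t)-H_u(r)\le t\mu$, where $e^\mu=e^\lambda+t/(2u)$. Note that $0\le\mu-\lambda\le t/(2u)$. Hence,
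by \eqref{phifacts},
\begin{align*}
F(r+t)/F(r)-1-\lambda t
&\le\phi(t\mu)+t(\mu-\lambda)\le t^2\phi(\mu)+t(\mu-\lambda)\\
&=t^2\phi(\lambda)+\frac{t^3}{2u}+t(1-t)(\mu-\lambda)\le ct^2 .
\end{align*}

If $r=0$, then \eqref{onedim} is the assertion. If $r>0$, expanding $(r+t)^2=|x+d|^2$ gives
\[
t=\frac{\langle x,d\rangle}{r}+\frac{|d|^2-t^2}{2r}.
\]
Insert this in the linear term of \eqref{onedim}, and use $\lambda/(2r)\le1/(2u)\le c$.
\end{proof}

\begin{thm}
\label{thm:super}
Let $(X_i,\mathcal F_i)$ be martingale differences in a Hilbert space with $|X_i|\le b$. Let
$S_n=\sum_{i\le n}X_i$ and $V_n=\sum_{i\le n}E(|X_i|^2\mid\mathcal F_{i-1})$. Then for every $a>0$,
\[
M_n=\Big(\frac{a}{a+V_n}\Big)^{1/2}
\exp\Big\{\frac{a+V_n}{b^2}\,h_2\Big(\frac{b|S_n|}{a+V_n}\Big)\Big\}
\]
is a supermartingale with $M_0=1$.
\end{thm}

\begin{proof}
Take $b=1$, and put $U(r,u)=u^{-1/2}e^{H_u(r)}$. Then
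\[
-\frac{\partial}{\partial u}\log U(r,u)=\frac1{2u}+\frac ru-\log\Big(1+\frac ru\Big).
\]
This is the number $c$ of Lemma~\ref{lem:step}, and it decreases in $u$. Therefore
$U(r,u)(1+cs)\le U(r,u-s)$ for $0\le s<u$. Apply Lemma~\ref{lem:step} with $x=S_{n-1}$, $d=X_n$ and the
$\mathcal F_{n-1}$-measurable value $u=a+V_n$. We obtain
\[
E\{U(|S_n|,u)\mid\mathcal F_{n-1}\}\le U(|S_{n-1}|,u)\{1+c(V_n-V_{n-1})\}
\le U(|S_{n-1}|,a+V_{n-1}).\qedhere
\]
\end{proof}

\begin{cor}
\label{cor:bounded}
In the setting of Theorem~\ref{thm:super} the following hold.\\
(i) \ If $V_n\le\sigma^2$ almost surely, then
\[
\|S_n\|_{\Psi_2(\cdot;L)}\le\sqrt{8/3}\;\sigma\qquad\mbox{with}\qquad L=\sqrt{3/2}\;b/\sigma ,
\]
and the constant $\sqrt{8/3}$ cannot be reduced.\\
(ii) For all $a,t>0$, with probability at least $1-e^{-t}$,
\[
|S_n|\le\frac{a+V_n}{b}\;h_2^{-1}\Big(\frac{b^2}{a+V_n}
\Big\{t+\frac12\log\Big(1+\frac{V_n}{a}\Big)\Big\}\Big)\qquad\mbox{for all } n .
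\]
\end{cor}

\begin{proof}
With $a=\sigma^2/3$ we have $M_n\ge\frac12\exp H_{4\sigma^2/3,\,b}(|S_n|)$. The bound in (i) follows from
$EM_n\le1$ and \eqref{dictionary}. Sums of random signs show that the constant is sharp, as at the end of
the proof of Proposition~\ref{prop:sharp}. Part (ii) is the maximal inequality
$P(\sup_nM_n\ge e^t)\le e^{-t}$.
\end{proof}

\begin{exmpl}
Let $N$ be Poisson with mean $\nu$. Applying (i) to binomial variables and using Fatou's lemma, we get
$\|N-\nu\|_{\Psi_2(\cdot;L)}\le\sqrt{8\nu/3}$ for $L=\sqrt{3/(2\nu)}$. Corollary 3.1 of
\citet{Wellner} gives the bound $\sqrt{6\nu}$ for the smaller norm with $L=\sqrt{6/\nu}$.
\end{exmpl}

\section{The Bernstein, Prokhorov, and Talagrand scales}
\label{sec:other}

We turn to general functions $\psi$ in \eqref{scale}. Call $\psi$ {\sl admissible} if $\psi(0)=0$,
$\psi>0$ on $(0,\infty)$, and
\begin{itemize}
\item[(a)] $\psi(x)/x$ is nondecreasing and $\psi(x)/x^2$ is nonincreasing;
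\item[(b)] $\psi\le Ah_2$ for some constant $A$.
\end{itemize}
Let $\CC_\psi(v,b)$ be the class of random variables $X$ with
\[
EX=0,\qquad EX^2\le v,\qquad E\exp\Big\{\frac{v}{b^2}\,\psi\Big(\frac{b|X|}{v}\Big)\Big\}\le2 .
\]
By (a), these classes increase with $v$ and with $b$. Condition (b) is necessary if the scale is to
contain sums of bounded variables. Indeed, if the centered Poisson variable with variance $\nu$ belongs
to $\CC_\psi(A\nu,A)$ for every $\nu$, then Markov's inequality and Cram\'er's theorem give
$\psi\le Ah_2$.

Let $X_i\in\CC_\psi(v_i,b)$, $1\le i\le n$, be independent, and put $V=\sum_iv_i$. For $\psi=h_2$,
Theorem~\ref{thm:main} gives $S_n\in\CC_\psi(3\sqrt e\,V,b)$. In general the loss in $b$ is governed by
\[
\kappa_n=\max_{1\le t\le n}\frac{h_2(t)}{\psi(t)} .
\]

\begin{thm}
\label{thm:other}
Let $\psi$ be admissible.\\
(i) \ There is a constant $C$, depending only on $\psi$, such that every such sum $S_n$ belongs to
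$\CC_\psi(CV,\,C\kappa_nb)$.\\
(ii) For every $K\ge1$ there is a $c>0$, depending only on $\psi$ and $K$, with the following property.
If $\Lambda\ge1$ and every such sum of $n$ terms belongs to $\CC_\psi(KV,\Lambda b)$, then
$\Lambda\ge c\kappa_n$.
\end{thm}

The proof is in Appendix 2. Call $\psi$ {\sl stable} if there is a constant $K$ such that
$S_n\in\CC_\psi(KV,Kb)$ for all $n$ and all such sums.

\begin{cor}
\label{cor:unique}
An admissible $\psi$ is stable if and only if $\psi/h_2$ is bounded away from $0$. Thus $h_2$ is, up
to constant factors, the only stable admissible function.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:other}, $\psi$ is stable if and only if $h_2/\psi$ is bounded on $[1,\infty)$. On
$(0,1]$, condition (a) gives $\psi(x)\ge\psi(1)x^2\ge2\psi(1)h_2(x)$.
\end{proof}

\begin{exmpl}
The functions compared by \citet{Wellner} are all admissible, and Theorem~\ref{thm:other} sorts them
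into three groups.\\
(i) \ The functions $h_4(x)=(x/2)\,\mathrm{arcsinh}(x/2)$ of \citet{Prokhorov} and
$h_5(x)=\int_0^x\mathrm{arcsinh}(s/2)\,ds$ of \citet{Kruglov} are stable.\\
(ii) \citet{Tal94} uses scaled versions of the function equal to $x^2$ for $x\le1$ and to
$x\sqrt{\log(ex)}$ for $x\ge1$. Here $\kappa_n$ is of order $\sqrt{\log n}$.\\
(iii) For the Bernstein functions $h_1$ and $h_0(x)=x^2/(2+2x)$, $\kappa_n$ is of order $\log n$.
\end{exmpl}

\section{Comparisons with earlier results}
\label{sec:compare}

\noindent
{\bf 1.} Conditions on the moment generating function pass to independent sums directly. For the
Poisson bound this class is studied by \citet{LV} under the name sub-Poisson, and
Corollary~\ref{cor:equiv} describes it by the Bennett-Orlicz norm and the variance. Bernstein's moment
condition, which \citet{vdGL} impose on their summands, also yields bounds for sums with no loss
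depending on $n$. Theorem~\ref{thm:other}(ii) shows that it cannot be replaced by a bound on the
Bernstein-Orlicz norm and the variance.
\medskip

\noindent
{\bf 2.} Many inequalities for unbounded summands assume a bound in a fixed Orlicz norm, defined by
$\exp(x^\alpha)-1$; see \citet{Adamczak}, \citet{KC} and \citet{SL}. The factor $\log n$ in the
Bernstein case of Theorem~\ref{thm:other}(i) is familiar from this literature, where it arises from the
norm of $\max_i|X_i|$. Theorem~\ref{thm:other} gives the exact order of the factor for every admissible
scale, and Theorems~\ref{thm:bennett} and~\ref{thm:main} show that for $h_2$ it can be taken equal
to $1$. \citet{KCA} find the sharp Chernoff exponent for summands with prescribed tail envelopes. By
Remark~\ref{rem:tail}, a tail hypothesis is not sufficient for Theorem~\ref{thm:bennett}.
\medskip

\noindent
{\bf 3.} The usual way to bound the Orlicz norm of a sum is the Hoffmann-J{\o}rgensen inequality
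$\|S_n\|_\Psi\le C\{E|S_n|+\|\max_i|X_i|\|_\Psi\}$. \citet{Wellner} observes that this fails for
$\Psi_2(\cdot;L)$, by a criterion of \citet{Tal89}. The functions $\Psi$ for which it holds have since
been characterized by \citet{AK}. Theorem~\ref{thm:main} supplies a bound for sums in this norm, for
which that route is closed.
\medskip

\noindent
{\bf 4.} As $b\searrow0$, the process in Theorem~\ref{thm:super} takes the form of the normal mixture of
\citet{RS} and \citet{dlPKL}. A one-sided mixture for real sub-Poisson processes, involving incomplete
gamma functions, is given by \citet{HRMS}. Bennett's inequality for martingales in Hilbert space is
contained in \citet{Pinelis}. The idea of checking a potential of the form
$u^{-1/2}\exp\{u\psi(|x|/u)\}$ directly comes from online learning, where \citet{MK} use it with
$\psi=h_0$ and the sum of squared increments. Theorem~\ref{thm:super} shows that, with the predictable
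variation, one may take $\psi=h_2$ and keep the Gaussian prefactor.
\medskip

\noindent
{\bf 5.} The common factor $2\sqrt e$ in Theorem~\ref{thm:main} is sharp because of the terms $\tau_i^2$.
If the variances are given a coefficient of their own, its best value lies between $8/3$ and
$2\sqrt e\approx3.297$. We have not determined it.

\section{Appendix 1: Landau's distribution and Lambert's function}
\label{sec:app1}

Up to sign and location, the logarithm of the variable $Y$ below has Landau's distribution. We construct
$Y$ as a scale mixture of gamma variables, which gives the monotonicity required in \eqref{Y}.

\begin{lem}
\label{lem:landau}
There is a positive random variable $Y$ with a density $f$ such that \eqref{Y} holds.
\end{lem}

\begin{proof}
For $x>0$ let $q(x)=x\log x-x-\log\{\Gamma(x+\frac12)/\Gamma(\frac12)\}$. Then $q(0+)=0$, $q'(x)\to0$ as
$x\to\infty$, and
\[
q''(x)=\frac1x-\sum_{k\ge0}\frac{1}{(x+k+\frac12)^2}=\int_0^\infty e^{-tx}\eta(t)\,dt,
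\qquad \eta(t)=1-\frac{t/2}{\sinh(t/2)}\ge0 .
\]
Integrating twice gives the Binet type formula
\[
q(x)=\int_0^\infty(e^{-tx}-1)\,\frac{\eta(t)}{t^2}\,dt .
\]
The measure $t^{-2}\eta(t)\,dt$ is finite. Hence $e^{q(x)}=EB^x$, where $-\log B$ is a nonnegative
compound Poisson variable, so that $0<B\le1$.

Let $\gamma$ be independent of $B$ with density $(\pi y)^{-1/2}e^{-y}$, and put $Y=B\gamma$. Then
$EY^x=e^{q(x)}\Gamma(x+\frac12)/\Gamma(\frac12)=(x/e)^x$. The density of $Y$ is
$f(y)=(\pi y)^{-1/2}E\{B^{-1/2}e^{-y/B}\}$, so
\[
\rho(y)=\pi^{-1/2}E\big\{B^{-1/2}e^{-y(1/B-1)}\big\}.
\]
This is nonincreasing because $B\le1$.
\end{proof}

\begin{lem}
\label{lem:lambert}
For $0\le\beta<1$ let $T\in[0,1)$ solve $Te^{1-T}=\beta$; in terms of Lambert's function,
$T=-W(-\beta/e)$. Then $J(\beta)=T/(1-T)$. In particular, \eqref{Jvalues} holds.
\end{lem}

\begin{proof}
For $0\le z<1/e$ the solution $T\in[0,1)$ of $T=ze^T$ is $T(z)=\sum_{k\ge1}k^{k-1}z^k/k!$; see
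\citet{Corless}. Hence $\sum_{k\ge1}k^kz^k/k!=zT'(z)=T/(1-T)$, and we take $z=\beta/e$.

The value $T=1/2$ corresponds to $\beta=\sqrt e/2$ and $J=1$. The value $T=0.31$ corresponds to
$\beta>0.61>1/\sqrt e$ and $J<0.45$. The value $T=1/4$ corresponds to $\beta>0.52$ and $J=1/3$.
\end{proof}

\section{Appendix 2: Proof of Theorem~\ref{thm:other}}
\label{sec:app2}

Take $b=1$. For $A\ge1$ we have
$\CC_\psi(v,b)\subset\CC_{\psi/A}(v,b)\subset\CC_\psi(Av,Ab)$, so we may assume that $\psi\le h_2$.
Write $\psi(x)=x\ell(x)$ and $a=\ell(1)$. By (a), $\ell$ is continuous and nondecreasing, and
\begin{equation}
\ell(\theta x)\ge\theta\ell(x)\quad(0<\theta\le1),\qquad \ell(x)\ge a\min\{x,1\}.
\label{ell}
\end{equation}
We have $\frac12x\log(1+x)\le h_2(x)\le x\log(1+x)$; the first inequality is part of Lemma 4.1 of
\citet{Wellner}, and the second follows from $\log(1+x)\le x$. Thus $\ell(x)\le\log(1+x)$, and
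\[
\kappa=\max_{1\le t\le n}\frac{\log(1+t)}{\ell(t)}
\]
satisfies $1\le\kappa_n\le\kappa\le2\kappa_n$.

\begin{proof}[Proof of (i)]
Put $\Lambda=4\kappa$ and $G_i(x)=x\ell(x/v_i)$, so that $Ee^{G_i(|X_i|)}\le2$. We claim that
\begin{equation}
e^{-G_i(x)/2}\le\frac1n+\frac{4v_i}{ax^2}\qquad\mbox{for } x\ge\Lambda .
\label{far}
\end{equation}
Let $t=x/v_i$, so that $v_i/x^2=1/(xt)$. If $t\ge n$, then
$G_i(x)\ge\Lambda\ell(n)\ge4\log(1+n)$. If $t\le1$, then $G_i(x)\ge axt$, so
$e^{-G_i(x)/2}\le2/(axt)$. If $1\le t\le n$, then $G_i(x)\ge4\log(1+t)$ and $G_i(x)\ge ax$, so
$e^{-G_i(x)/4}$ is at most $1/t$ and also at most $4/(ax)$. In each case \eqref{far} follows.

Fix $y>0$, and put $\lambda=\ell(y)/\Lambda$ and $q=y\ell(y)/\Lambda^2$. Since $\ell(y)\le y$, we have
$\lambda^2\le q$. Let $x_i=2v_iy/\Lambda$, so that $\lambda x_i=2v_iq$. For $x\ge x_i$, \eqref{ell} gives
$\ell(x/v_i)\ge\ell(2y/\Lambda)\ge2\lambda$, that is,
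\begin{equation}
\lambda x\le G_i(x)/2\qquad(x\ge x_i).
\label{half}
\end{equation}
If $2v_iq\ge1$, it follows that $Ee^{\lambda|X_i|}\le2e^{2v_iq}\le e^{4v_iq}$.

Suppose instead that $2v_iq<1$, so that $x_i<1/\lambda$. Let $M=\max\{\Lambda,1/\lambda\}$. For
$0\le x\le M$ we have $\phi(\lambda x)\le x^2\phi(\lambda M)/M^2\le qx^2$. Indeed, if $\ell(y)\le1$, then
$M=1/\lambda$ and $\phi(\lambda M)/M^2\le\lambda^2$. If $\ell(y)>1$, then $M=\Lambda$ and
$\phi(\lambda M)\le e^{\ell(y)}-1\le y\le y\ell(y)$. For $x>M$, \eqref{half} and \eqref{far} give
\[
\phi(\lambda x)\le e^{G_i(x)/2}\le e^{G_i(x)}\Big(\frac1n+\frac{4v_iq}{a}\Big).
\]
Hence $E\phi(\lambda|X_i|)\le2/n+C_1v_iq$, where $C_1=1+8/a\ge4$.

Combining the two cases, we get $\log Ee^{\pm\lambda S_n}\le2+C_1Vq$. Given $z>0$, choose
$y=\Lambda z/(2C_1V)$, so that $C_1Vq=\lambda z/2$. Markov's inequality gives
\[
P(|S_n|\ge z)\le2e^2e^{-G(z)/2},\qquad G(z)=\frac z\Lambda\,\ell\Big(\frac{\Lambda z}{2C_1V}\Big).
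\]
The function $G$ is an increasing bijection of $(0,\infty)$, so
$P(G(|S_n|)\ge s)\le2e^2e^{-s/2}$ for $s>0$. Integrating,
\[
Ee^{G(|S_n|)/32}\le1+\frac{4e^2}{30}<2 .
\]
Since $ES_n^2\le V$, this shows that $S_n\in\CC_\psi(64C_1V,\,128\kappa)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Fix $s>0$ so large that
\begin{equation}
\tfrac12(\cosh s-1)>\log2+Ks^2/a .
\label{schoice}
\end{equation}
Choose $t\in[1,n]$ with $\log(1+t)=\kappa\ell(t)$. Put $x=\kappa/2$, $p=(1+t)^{-1/2}$ and $v=px^2$. Since
$\Lambda\ge1$, we may assume that $\kappa$ exceeds a constant depending on $\psi$ and $K$. As
$\log(1+t)\ge a\kappa$, we may therefore assume that
\[
x\ge2,\qquad p\cosh s\le1,\qquad np\ge tp\ge1 .
\]

Let the $X_i$ be independent, equal to $x$ and to $-x$ with probability $p/2$ each, and to $0$
otherwise. Then $EX_i^2=v$ and $x/v=\sqrt{1+t}/x\le t$. Thus $e^{x\ell(x/v)}\le e^{x\ell(t)}=1/p$, and
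$X_i\in\CC_\psi(v,1)$. By hypothesis $Ee^{G(|S_n|)}\le2$, where now $V=npx^2$ and, by \eqref{ell},
\[
G(z)=\frac z\Lambda\,\ell\Big(\frac{\Lambda z}{KV}\Big)\ge az\min\Big\{\frac{z}{KV},\frac1\Lambda\Big\}.
\]

Let $\lambda=s/x$, and suppose that $\lambda\le a/\Lambda$. Then $\lambda z\le G(z)$ for
$z\ge KV\lambda/a$, so $\lambda z\le G(z)+KV\lambda^2/a$ for all $z\ge0$. Consequently
\[
\tfrac12np(\cosh s-1)\le n\log\{1+p(\cosh s-1)\}=\log Ee^{\lambda S_n}\le\log2+\frac{Knps^2}{a}.
\]
Since $np\ge1$, this contradicts \eqref{schoice}. Hence $\Lambda>ax/s\ge a\kappa_n/(2s)$.
\end{proof}

\end{document}
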